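\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\tO}{\widetilde{\mathrm{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pr}[2]{\langle {#1}, {#2} \rangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\gap}{\operatorname{gap}}
\def\endprf{\hfill {\vrule height6pt width6pt depth0pt}\medskip}

\begin{document}

\title{Acceleration of Randomized Kaczmarz\\ for Lipschitz and Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
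An inconsistent overdetermined system is usually solved by minimizing an average of convex losses, $\frac1m\sum_i f_i(\pr{a_i}{x})$. We consider this problem on the Euclidean or $\ell_1$ unit ball of $\R^n$, with $m\ge n$ rows of dual norm at most one. We give a randomized row-action method that reaches accuracy $\epsilon$ in $\tO(mn+n^{3/2}G/\epsilon)$ real arithmetic operations if the losses are $G$-Lipschitz, and in $\tO(mn+n^{3/2}\sqrt{L/\epsilon})$ operations if they are $L$-smooth. Accelerated stochastic methods have $n\sqrt m$ in place of $n^{3/2}$. To our knowledge, this dependence on $m$ had been removed only for least squares and other losses with additional structure. The result covers logistic regression and support vector machines, and the first bound persists when a maximum of $m$ affine $G$-Lipschitz functions is added. As proposed by Eldar and Needell, the method finds important rows through Johnson-Lindenstrauss sketches. A randomized damping force keeps these searches cheap.
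\end{abstract}

\section{Introduction}

The Kaczmarz method~\cite{K37} solves an overdetermined system $Ax=b$ one equation at a time. Writing $a_1,\dots,a_m$ for the rows of the $m\times n$ matrix $A$, an iteration picks a row and sets
$$
x_{k+1}=x_k+\frac{b[i]-\pr{a_i}{x_k}}{\|a_i\|_2^2}\,a_i .
$$
This takes $\bigO(n)$ operations however many rows there are, which makes the method attractive for tall systems. We assume $m\ge n$ throughout, and $\tO$ hides logarithmic factors.

\subsection{Randomized Kaczmarz}
Strohmer and Vershynin~\cite{SV09} showed that with randomly chosen rows, $\bigO(\|A\|_F^2\|A^{-1}\|^2)$ iterations halve the expected error of a consistent system. Eldar and Needell~\cite{EN11} proposed to do better by preprocessing. Their method sketches the rows with a Johnson-Lindenstrauss map, uses the sketch to look for a large residual, and keeps one random row as a safeguard. They analyze a single iteration on a consistent system and leave inconsistent systems to future work. The question behind their paper is whether sketches can accelerate a row-action method while keeping the work after preprocessing essentially independent of $m$.

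On an inconsistent system, plain projections only reach a noise threshold~\cite{N10}, and one minimizes a loss instead. We study the problem
\begin{equation}\label{eq:problem}
\min_{\|x\|\le1}\;F(x),\qquad F(x)=\frac1m\sum_{i=1}^m f_i(\pr{a_i}{x})+\max_{i\le m}\big(\pr{a_i'}{x}-b[i]\big),
\end{equation}
in which either term may be absent. Our standing assumptions are the following.
\begin{itemize}
\item The norm is $\ell_2$ or $\ell_1$, and in the dual norm $\|a_i\|_*\le1$ and $\|a_i'\|_*\le G$.
\item Each $f_i:\R\to\R$ is convex. It is either $G$-Lipschitz or $L$-smooth, meaning that $f_i'$ is $L$-Lipschitz. A constant that is not needed is set to zero.
\item Real arithmetic, elementary functions, random numbers, and the value and a subgradient of one $f_i$ at one point have unit cost.
\end{itemize}

For the average alone on the Euclidean ball, accelerated stochastic methods~\cite{SZ16,AZ18} take
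\begin{equation}\label{eq:old}
\tO\big(mn+n\sqrt m\,G/\epsilon\big)\qquad\text{or}\qquad\tO\big(mn+n\sqrt m\,\sqrt{L/\epsilon}\big)
\end{equation}
operations. The factor $\sqrt m$ cannot be avoided for black-box finite sums of large dimension at high accuracy~\cite{WS16}. Agarwal et al.~\cite{A20} replaced it by $\sqrt n$ for least squares, using leverage scores. Their extension to other losses needs $f_i''$ bounded above and below, and pays a power of the ratio. The sparsifiers of~\cite{JLLS24} reach further, under growth and approximate symmetry conditions. These conditions exclude losses that flatten out on one side, such as the hinge and logistic losses.

For the maximum alone, with $G=1$, known first-order bounds include $\tO(m/\epsilon^2)$~\cite{CHW12}, $\tO(mn+m\sqrt n/\epsilon)$~\cite{CJST19} and $\tO(mn+m(n/\epsilon)^{2/3}+n/\epsilon^2)$~\cite{CJJS24}. Interior point methods depend only logarithmically on $\epsilon$, but solve $n\times n$ linear systems. They give, for example, $\tO(mn+n^{5/2})$ for linear programs~\cite{B21} and $\tO(mn+\mathrm{poly}(n))$ for more general losses~\cite{LPTWY25}, and they are preferable when $\epsilon$ is very small.

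\subsection{Modified approach}
We show in Theorem~\ref{thm:main} that, under the standing assumptions alone, problem~\eqref{eq:problem} can be solved to accuracy $\epsilon$ with high probability in
\begin{equation}\label{eq:new}
\tO\Big(mn+n^{3/2}\big(G/\epsilon+\sqrt{L/\epsilon}\big)\Big)
\end{equation}
operations. Up to logarithms, this is the cost of reading the matrix plus the cost~\eqref{eq:old} of a \emph{square} problem. It improves on~\eqref{eq:old} by a factor of up to $\sqrt{m/n}$. For logistic regression with $\|a_i\|_2\le1$ and ridge parameter $\lambda$, it gives high accuracy in $\tO(mn+n^{3/2}/\sqrt\lambda)$ operations (Corollary~\ref{cor:ridge}).

We run a momentum method on an outdated gradient, and recompute the contribution of a row only when a sketch reports that its residual has moved. The obstacle is oscillation. If the residuals oscillate, every row is reported many times, and the outdated gradient feeds the oscillation further. We therefore add a damping force. To be affordable it must act on a small random sample of rows, with large weights. To be harmless it must not push the iterate away from the optimum. We achieve both by reducing~\eqref{eq:problem} to a short sequence of problems in which the optimum \emph{nearly satisfies} a known system of inequalities, and by damping only motion toward violating them. An upcrossing argument shows that this controls motion in both directions.

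Several ingredients are borrowed. Searching for changed rows over dyadic time intervals, with exact verification, comes from the interior point method of~\cite{BLSS20}. Our gradient step is a variance-reduced extragradient step in the manner of~\cite{N04,JZ13,CJST19}. The outer reduction is a form of iterative refinement, as in~\cite{AKPS19}. Control of total movement is also central in~\cite{CJJS24,KOS26}. The sampled one-sided damping, and its use to pay for outdated gradients, appear to be new.

Section~\ref{sec:imp} describes the method and bounds its runtime by the movement of the residuals. Section~\ref{sec:just} bounds that movement and proves~\eqref{eq:new}. Section~\ref{sec:ex} gives examples.

\section{Implementation and Runtime}\label{sec:imp}

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The letter $C$ denotes absolute constants, and $\Lambda$ is a large integer of polylogarithmic size, fixed below. We use the following form of the Johnson-Lindenstrauss Lemma~\cite{JL84}.

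\begin{lemma}[Achlioptas~\cite{A03}]\label{lem:JL}
Let $\Pi$ have $d$ rows and independent uniform entries $\pm1/\sqrt d$. For a fixed vector $y$, we have $\frac12\|y\|_2^2\le\|\Pi y\|_2^2\le\frac32\|y\|_2^2$ with probability at least $1-2e^{-d/24}$.
\end{lemma}

\begin{lemma}\label{lem:tree}
A list of at most $e^{\Lambda/10}$ linear functionals $\ell_i$ on $\R^{n+1}$ can be stored with $\bigO(n\Lambda^2)$ operations per insertion or replacement, so that the following holds. Given $\zeta\in\R^{n+1}$ and $\delta>0$, a search returns $\{i:|\ell_i(\zeta)|\ge\delta\}$ in $\bigO(n\Lambda^2(1+\mathrm{load}))$ operations, where
$$
\mathrm{load}=\sum_i\min\big(1,\ell_i(\zeta)^2/\delta^2\big).
$$
If the list and the search are independent of the randomness of the structure, this fails with probability at most $e^{-\Lambda/2}$.
\end{lemma}
\textit{Proof.}
Take $d=24\Lambda$ and place the functionals at the leaves of a balanced binary tree. Each node stores the linear map $\sum_i\Pi_i\ell_i$, where $\Pi_i$ is the $i$th column of $\Pi$ and the sum is over the leaves below the node. Starting at the root, expand a node if the image of $\zeta$ has squared norm at least $\delta^2/2$, and check leaves exactly.

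By a union bound, we may assume that Lemma~\ref{lem:JL} holds at every node. Then all ancestors of a wanted leaf are expanded. The leaves below an expanded node contribute at least $1/3$ to the load, so at most $3\cdot\mathrm{load}$ nodes are expanded at each depth.
\endprf

\subsection{Implementation}

\textbf{The hinge problem.} Until the proof of Proposition~\ref{prop:core} is complete, $X\subset\R^n$ is a compact convex set with a norm $\|\cdot\|$, a Bregman divergence $D$, and a point $x_0$ such that $D(\cdot,x_0)\le\Theta$ on $X$. We assume that the step $x'=P(x,e)=\arg\min_{u\in X}\{\pr{e}{u}+D(u,x)\}$ takes $\bigO(n)$ operations and satisfies
\begin{equation}\label{eq:prox}
D(u,x')\le D(u,x)-\pr{e}{x'-u}-\tfrac12\|x'-x\|^2\qquad(u\in X).
\end{equation}
This is standard~\cite{N04} for the Euclidean ball, with $\Theta=1/2$, and for the simplex with the $\ell_1$ norm and relative entropy, with $\Theta=\log n$. It persists on taking the product with an interval.

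The input consists of a vector $g$, a tolerance $0<\mu\le1$, and $M\ge n$ affine functions $v_k$, called \emph{terms}, with $|v_k|\le1$ on $X$ and $\|\nabla v_k\|_*\le1$. Each term has a weight $\omega_k\ge1/M$, which is a power of two. We aim to make $\pr gx+H_\mu(x)$ small, where
$$
H_\mu(x)=\sum_k\omega_k\,(v_k(x)-\mu)_+ .
$$
For a sufficiently large absolute constant $C_0$, let $\Lambda\ge C_0\big(1+\Theta+\log(M/\mu)+\max_k\log(M\omega_k)\big)$, and set
$$
\Gamma=\Lambda^4,\qquad W=\Lambda^7,\qquad \tau_*=\Lambda^2W/\mu,\qquad T=nK,\qquad \eta=\tau_*/T .
$$
Here $K\ge1$ is the least power of two for which $\eta\le\Lambda^{-2}n^{-1/2}$. Let $N$ be the least power of two with $N\ge\max(M,T)$. Then
\begin{equation}\label{eq:N}
N\le C\big(M+\Lambda^{11}\sqrt n/\mu\big),
\end{equation}
and $N\Lambda$, $\tau_*$ and all $N\omega_k$ are at most $e^{\Lambda/10}$.

The method keeps an iterate $x\in X$ and an accumulated vector $z=(z',\tau)\in\R^{n+1}$, with $z'\in\tau X$ and $0\le\tau\le\tau_*$. The accumulated residual $r_k$ is the linear function of $z$ determined by $r_k(x,1)=v_k(x)$. Thus $|r_k(z)|\le\tau_*$.

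\medskip
\textbf{Auxiliary rows.} We view each $r_k$ at several heights and scales. Term $k$ has at most $\Lambda$ \emph{auxiliary rows} $c=(k,i)$, where $-\lceil\log_2\tau_*\rceil\le i\le\log_2(N\omega_k)$. Each has a value $y_c$, a speed $s_c$ and a multiplicity $\pi_c$:
$$
(y_c,s_c,\pi_c)=\begin{cases}(r_k-iW,\ 1,\ 2^i),& i\ge0,\\ (2^ir_k+W,\ 2^i,\ 1),& i<0.\end{cases}
$$
Put $u_c=(y_c)_+$ and $\nu_c=s_cv_k$, so that adding $\eta(x,1)$ to $z$ adds $\eta\nu_c(x)$ to $y_c$. We write $\pi(\cR)$ for the total multiplicity of a set $\cR$. Summing over the auxiliary rows of term $k$ gives
\begin{equation}\label{eq:total}
\sum_c\pi_cs_c\le3N\omega_k .
\end{equation}

The \emph{guard} of $(k,i)$ is $(k,i-1)$, except that the lowest row is its own guard. A guard has at least half the speed and half the multiplicity of the row it guards, and it guards at most two rows. From the formulas, $y_c\ge-2$ implies that the guard of $c$ has value at least $W/4$. Hence
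\begin{equation}\label{eq:guard}
\pi\{y_c\ge-2\}\le4\,\pi\{y_c\ge W/4\}.
\end{equation}

Let $\phi(y)=\int_0^y\min(1,(s-2)_+/W)\,ds$, so that $(y-W)_+\le\phi(y)\le y_+$. The potential that replaces $H_\mu$ is
\begin{equation}\label{eq:Phi}
\Phi(z)=\frac2N\sum_c\pi_c\,\phi(y_c(z))\ \ge\ 2\sum_k\omega_k\big(r_k(z)-\mu\tau_*/2\big)_+ .
\end{equation}
The inequality uses only the highest row of each term.

\medskip
\textbf{The monitor.} Let $z^0=0,z^1,z^2,\dots$ be the successive values of $z$, which we call the \emph{path}. For each term we keep the last computed value $\bar r_k$ of $r_k$ and the tolerance
$$
\theta_k=\tfrac12\max\big(1,(\bar r_k)_-/(2W)\big).
$$
The functionals $r_k/\theta_k$ are stored as in Lemma~\ref{lem:tree}. When $z^t$ is produced, we search with $\zeta=z^t-z^{t-2^i}$ and threshold $1/(2\Lambda)$, for every $2^i$ dividing $t$. We then reset $\bar r_k=r_k(z^t)$ for the reported terms.

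Let $\bar y_c$ be the value of $y_c$ computed from $\bar r_k$, and call $c$ \emph{awake} if $\bar y_c\ge-3/2$. Each auxiliary row also has a \emph{record} $\bar u_c$, initially $u_c(0)$. When its term is reported and $|\bar u_c-u_c(z)|>1/2$, we reset $\bar u_c=u_c(z)$. We maintain the outdated gradient
$$
e=g+\frac2N\sum_c\pi_c\,\phi'(\bar u_c)\,\nabla\nu_c .
$$

\begin{lemma}\label{lem:monitor}
If all searches are answered correctly, then after each run of the monitor
$$
|r_k-\bar r_k|\le\theta_k,\qquad |u_c-\bar u_c|\le1,\qquad \{y_c\ge-1\}\subset\{c\text{ awake}\}\subset\{y_c\ge-2\}.
$$
\end{lemma}
\textit{Proof.}
The time since $\bar r_k$ was computed is a union of at most $2\Lambda$ dyadic intervals. On each, $r_k$ changed by less than $\theta_k/(2\Lambda)$. This proves the first claim.

Suppose that $\max(y_c,\bar y_c)\ge-2$. Then $s_c\min((r_k)_-,(\bar r_k)_-)\le W+2$. Since $(\bar r_k)_-\le(r_k)_-+\frac12+(\bar r_k)_-/(4W)$, we get $s_c(\bar r_k)_-\le2W$, and so $|y_c-\bar y_c|\le s_c\theta_k\le1/2$. The other two claims follow, because $|\bar u_c-(\bar y_c)_+|\le1/2$ by construction.
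\endprf

\textbf{Walls.} For $0\le\ell\le\log_2K$, define $\sigma_{c\ell}=2^{-\ell}\pi_c$ if this is at least one. Otherwise let $\sigma_{c\ell}$ be an independent Bernoulli variable with mean $2^{-\ell}\pi_c$. We call $\sigma$ the \emph{sample} and write $\sigma_\ell(\cR)=\sum_{c\in\cR}\sigma_{c\ell}$. Let
$$
h(s)=\min(s^2,|s|),\qquad \psi(s)=\int_0^s\min(1,t_+)\,dt\ \ge\ \tfrac12h(s_+).
$$
We will use that $h$ is superadditive on $[0,\infty)$. Also $h(s_1+\dots+s_k)\le k\sum_ih(s_i)$, since $\sqrt h$ is subadditive.

For $0\le j\le\log_2K$, divide the $T$ iterations into consecutive \emph{windows of scale $j$}, each of length $2^jn$. Windows of scale $0$ are called \emph{blocks}. Let $z_j$ be the value of $z$ at the start of the current window of scale $j$, and define $\delta_{j\ell}>0$ by $h(\delta_{j\ell})=2^{j-\ell}$. A \emph{wall} is a triple $\alpha=(c,j,\ell)$ with $\sigma_{c\ell}>0$. We set
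$$
w_\alpha=\frac{2^\ell\sigma_{c\ell}}{\Gamma N},\qquad \psi_\alpha(z)=\psi\big(y_c(z)-u_c(z_j)-\delta_{j\ell}\big),\qquad \Psi(z)=\sum_\alpha w_\alpha\psi_\alpha(z),
$$
and let $\psi'_\alpha(z)$ denote $\psi'$ at the same argument. The wall is \emph{active} at $z$ if $\psi'_\alpha(z)>0$. This means that $u_c$ has risen by more than $\delta_{j\ell}$ since the window began.

The iterations are also grouped into \emph{epochs} of random length. The value $\hat z$ of $z$ at the start of an epoch is its \emph{anchor}.

\bigskip
\noindent\textsc{Damped Kaczmarz via Johnson-Lindenstrauss (DKJL)}

\nopagebreak
\noindent\fbox{\parbox{0.97\textwidth}{
\textsc{Input:} $g$, terms $v_k$ with weights $\omega_k$, parameters $\mu$ and $\Lambda$

\textsc{Output:} $\bar x\in X$ and $p\in[0,1]^M$, or failure
\begin{description}
\item[Initialize:] Set $x=x_0$ and $z=\hat z=z_j=0$. Draw the sample. Repeat the following for $t=1,\dots,T$:
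\item[Test:] If $\pi\{c\text{ awake}\}>\Gamma N$, stop with failure. If an epoch is beginning, list the walls active at $\hat z$ and compute $\hat e=\sum_\alpha w_\alpha\psi'_\alpha(\hat z)\nabla\nu_c$.
\item[Select:] Let $\Omega$ be the total weight of the walls that are listed or have an awake row. Draw one of them, $\alpha=(c,j,\ell)$, with probability $w_\alpha/\Omega$. With $\tilde z=z+\eta(x,1)$, set
$$\tilde e=\hat e+\Omega\big(\psi'_\alpha(\tilde z)-\psi'_\alpha(\hat z)\big)\nabla\nu_c\qquad(\tilde e=0\text{ if }\Omega=0).$$
\item[Move:] Set $x'=P(x,\eta(e+\tilde e))$ and add $\eta(x',1)$ to $z$.
\item[Project:] Draw an awake row $c$ with probability $\pi_c/(\Gamma N)$ and set
$$x=P\big(x',\ \min(\eta,\nu_c(x')_+)\,\nabla\nu_c\big).$$
With the remaining probability set $x=x'$.
\item[Update:] Run the monitor. End the epoch if $n$ divides $t$, and otherwise end it with probability $1/n$. To end it, replace both $z$ and $\hat z$ by $(z+\hat z)/2$, run the monitor again, and set $z_j=z$ whenever $2^jn$ divides $t$.
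\end{description}
Return the average $\bar x$ of the points $x'$. Let $p_k$ be the average over all Move steps of $(3N\omega_k)^{-1}\sum_c\pi_cs_c\phi'(\bar u_c)$, summed over the auxiliary rows of term $k$.
}}
\bigskip

The active walls are listed in one of two ways, and each candidate is then checked exactly.
\begin{itemize}
\item For $\delta_{j\ell}<8$, we store the linear parts of $y_c$ for the awake rows with $\sigma_{c\ell}>0$, as in Lemma~\ref{lem:tree}. We search with $\zeta=\hat z-z_j$ and threshold $\delta_{j\ell}$.
\item For $\delta_{j\ell}\ge8$, we keep a list of the rows with $\sigma_{c\ell}>0$ whose record exceeds its value at the start of the window by more than $\delta_{j\ell}-2$. With time stamps, this requires work only when a record changes.
\end{itemize}
By Lemma~\ref{lem:monitor}, no active wall is missed.

\medskip
\noindent\textbf{Remarks.}
{\bfseries 1.} The Project step is a randomized Kaczmarz step for the inequality $\nu_c\le0$, with a capped length. It damps motion within a block. The walls damp motion over longer times.

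{\bfseries 2.} In~\cite{EN11} the iterates depend on the sketch, so the Johnson-Lindenstrauss Lemma does not apply to them directly. Here the correct answer to a search does not depend on the sketch, and this difficulty does not arise.

\subsection{Runtime}

Each $y_c$ is described by a coefficient vector in $\R^{n+2}$. A \emph{range} is a set of auxiliary rows whose coefficient vectors are cut out by two halfspaces. Call the sample \emph{good} if for all $\ell$ and all ranges $\cR$,
\begin{equation}\label{eq:good}
\sigma_\ell(\cR)\le2^{1-\ell}\pi(\cR)+n\Lambda\qquad\text{and}\qquad \pi(\cR)\le2^{\ell+1}\big(\sigma_\ell(\cR)+n\Lambda\big).
\end{equation}
A sum $Y$ of independent $[0,1]$-valued variables satisfies $\E e^{Y}\le e^{2\E Y}$ and $\E e^{-Y}\le e^{-\E Y/2}$. So each inequality fails with probability at most $e^{-n\Lambda}$. By Sauer's lemma~\cite{S72} there are at most $(M\Lambda+1)^{2n+6}$ ranges. Hence the sample is good with probability at least $1-e^{-\Lambda/2}$.

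In the \emph{ideal run}, the sample is conditioned to be good and all searches are answered correctly. For a sequence $u^0,u^1,\dots$, let $\var(u)$ be the maximum of $\sum h(u^{t'}-u^{t})$ over families of intervals $[t,t']$ with disjoint interiors. Define $\var^+(u)$ in the same way, with $(u^{t'}-u^t)_+$ in place of $u^{t'}-u^t$. Let $V_c=\var(u_c)$ along the path of the ideal run, and let
$$
V=\sum_c\pi_cV_c .
$$

\begin{lemma}\label{lem:time}
The actual and ideal runs can be coupled so that, outside an event of probability at most $e^{-\Lambda/5}$, they coincide and take at most $\Lambda^Cn(N+V)$ operations.
\end{lemma}
\textit{Proof.}
The ideal run makes at most $e^{\Lambda/4}$ searches and is independent of the sketches. We exclude the events that the sample is not good, that Lemma~\ref{lem:tree} fails for one of these searches, or that some block has more than $\Lambda$ epochs. The last has probability at most $K/\Lambda!$. The two runs then coincide, by induction over the searches.

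We keep the sampling weights in binary trees. Apart from the monitor and the listing, the cost is then $\Lambda^CnN$. Each reported term and each candidate wall costs $\Lambda^Cn$, and a search reports no more items than its load. So it suffices to bound the loads and the lengths of the lists.

Consider the monitor at $z^t$. Term $k$ has an auxiliary row $c$ with $1/32\le s_c\theta_k\le1/16$. Since $(\bar r_k)_-\le4W\theta_k$, Lemma~\ref{lem:monitor} gives $y_c(z^{t-1})\ge W-(4W+1)/16\ge1$. Therefore, for any $z$,
$$
\min\big(1,\,r_k(z-z^{t-1})^2/\theta_k^2\big)\le C\,h\big(u_c(z)-u_c(z^{t-1})\big).
$$
Apply this with $z=z^t$ and with $z=z^{t-2^i}$. For fixed $i$ the time intervals involved have disjoint interiors. Hence the monitor has total load at most $C\Lambda^3V$.

Now consider the listing for a pair $(j,\ell)$. Write $\delta=\delta_{j\ell}$, $\Delta_c=y_c(\hat z)-y_c(z_j)$ and $\Sigma=\sum_c\pi_ch(u_c(\hat z)-u_c(z_j))$.

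If $\delta<8$, apply~\eqref{eq:good} to the ranges $\{y_c(\hat z)\ge-2,\ \pm\Delta_c>\delta\sqrt s\}$ and integrate over $0<s<1$. The load is at most
$$
2n\Lambda+2^{1-\ell}\sum_{y_c(\hat z)\ge-2}\pi_c\min(1,\Delta_c^2/\delta^2)\ \le\ 2n\Lambda+C2^{-j}\sum_{y_c(\hat z)\ge-2}\pi_c\min(1,\Delta_c^2).
$$
The guard $c'$ of such a row has $y_{c'}(\hat z)\ge1$, so $\min(1,\Delta_c^2)\le4h(u_{c'}(\hat z)-u_{c'}(z_j))$. The load is thus at most $2n\Lambda+C2^{-j}\Sigma$.

If $\delta\ge8$, every listed row satisfies $u_c(\hat z)-u_c(z_j)>\delta-4\ge\delta/2$. For any $s>0$, the set $\{u_c(\hat z)-u_c(z_j)>s\}$ is the range $\{y_c(\hat z)>s,\ \Delta_c>s\}$. So~\eqref{eq:good} bounds the length of the list by $n\Lambda+C2^{-j}\Sigma$.

A window of scale $j$ contains at most $\Lambda2^j$ epochs. For each $c$, the largest values of $h(u_c(\hat z)-u_c(z_j))$ in the different windows sum to at most $V_c$. Summing over all epochs gives $C\Lambda^2N+C\Lambda V$ for each of the at most $\Lambda^2$ pairs.
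\endprf

\section{Analytical Justification}\label{sec:just}

We now analyze the ideal run. The \emph{dissipation} $\cD$ is the sum of the following nonnegative quantities:
\begin{itemize}
\item for each Project step, $\frac1{2\Gamma N}\sum_{c\text{ awake}}\pi_c\,\nu_c(x')_+\min(\eta,\nu_c(x')_+)$;
\item for each completed window, the sum of $w_\alpha\psi_\alpha(z)$ over the walls of its scale, just before $z_j$ is reset.
\end{itemize}
We will show that the dissipation controls $V$, that $V$ controls the error caused by the outdated gradient, and that an energy inequality closes the loop. The first lemma explains why it is enough to damp in one direction.

\begin{lemma}\label{lem:onesided}
A nonnegative sequence $u^0,u^1,\dots$ of length at most $2^\Lambda$ satisfies $\var(u)\le C\Lambda\,(u^0+\var^+(u))$.
\end{lemma}
\textit{Proof.}
Fix a family of intervals and $0<\lambda\le1$. Suppose that $u$ drops by more than $\lambda$ on $J$ of them, with total drop $S_\lambda\ge J\lambda$. Since $u\ge0$, the total $S_\lambda$ is at most $u^0$ plus the rises over the $J$ gaps that precede these intervals. A rise $s$ satisfies $s\le\lambda/2+2h(s)/\lambda$. Hence $S_\lambda\le u^0+S_\lambda/2+2\var^+(u)/\lambda$, and so
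$$
\lambda S_\lambda\le2u^0+4\var^+(u).
$$
Drops larger than one contribute $S_1$ to the sum defining $\var(u)$. Drops in $(\lambda,2\lambda]$ contribute at most $2\lambda S_\lambda$. Let $b=\min(1,\max u)$ and use $\lambda=b/2,\dots,b/2^\Lambda$. The remaining drops contribute at most $b^2\le h(\max u)\le2u^0+2\var^+(u)$. The rises contribute at most $\var^+(u)$.
\endprf

\begin{lemma}\label{lem:V}
On every ideal run, $V\le CN\Lambda^2(W+\Gamma\cD)$.
\end{lemma}
\textit{Proof.}
\emph{Rises within a block.} Let $U_c$ be the sum of the increases of $u_c$ over the Move steps of a given block. A Move step increases $u_c$ only if $c$ is awake, and by at most $\eta\nu_c(x')_+$. Split the steps according to whether $\nu_c(x')_+\le\eta$, and apply the Cauchy-Schwarz inequality to those where it is. Since $\eta^2n\le1$, we get
$$
h(U_c)\le2\sum\nu_c(x')_+\min(\eta,\nu_c(x')_+),
$$
summed over the steps of the block at which $c$ is awake. Therefore
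\begin{equation}\label{eq:short}
\sum_{\text{blocks}}\ \sum_c\pi_ch(U_c)\le4\Gamma N\cD .
\end{equation}

\emph{Rises over a window.} Consider a completed window of scale $j$ ending at $z$. Put $d_c=(u_c(z)-u_c(z_j))_+$, $\delta_\ell=\delta_{j\ell}$ and $E_\ell=\sum_c2^\ell\sigma_{c\ell}\psi(d_c-\delta_\ell)$. The window contributes $\sum_\ell E_\ell/(\Gamma N)$ to $\cD$. We split $\sum_c\pi_ch(d_c)$ according to the size of $d_c$.

Rows with $d_c>2\delta_0$ contribute at most $8E_0$, because $\sigma_{c0}=\pi_c$.

For $\ell\ge1$ we have $\sigma_\ell\{d_c>2\delta_\ell\}\le2^{1-j}E_\ell$. By~\eqref{eq:good}, rows with $2\delta_\ell<d_c\le2\delta_{\ell-1}$ therefore contribute at most
$$
8\cdot2^{j-\ell}\cdot2^{\ell+1}\big(2^{1-j}E_\ell+n\Lambda\big)=32E_\ell+16\cdot2^jn\Lambda .
$$

The remaining rows have $h(d_c)\le4\cdot2^j/K$. Since $z$ is a midpoint, a row with $y_c(z)>0$ was awake at the first or the last Test step of the preceding epoch. So these rows contribute at most $8\cdot2^j\Gamma N/K$.

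There are at most $K/2^j$ windows of scale $j$, and $nK\le N$. Thus
\begin{equation}\label{eq:long}
\sum_{\text{windows}}\ \sum_c\pi_ch(d_c)\le C\Gamma N(\cD+\Lambda).
\end{equation}

\emph{The anchors.} Fix $c$ and let $\hat u$ be the sequence of values of $u_c$ at the endpoints of the epochs. If the run fails during an epoch, close that epoch with its midpoint for the purposes of this proof. Over an epoch, $\hat u$ rises by at most that epoch's share of $U_c$. An interval of the sequence splits into two pieces lying within single blocks and at most $2\Lambda$ completed windows. Intervals with disjoint interiors use different windows. By the properties of $h$ and Lemma~\ref{lem:onesided},
\begin{equation}\label{eq:anchors}
\var(\hat u)\le C\Lambda u_c(0)+C\Lambda^2\Big(\sum_{\text{blocks}}h(U_c)+\sum_{\text{windows}}h(d_c)\Big).
\end{equation}

\emph{The whole path.} In one epoch, let $a$, $b$ and $a'$ be the values of $u_c$ at the start, after the last Move step, and at the midpoint. Let $U$ be the epoch's share of $U_c$. Then $a'$ lies between $a$ and $b$, and $a-b\le2|a-a'|$. The Move steps have total variation $2U+a-b$, and the final jump is no larger. So $u_c$ has total variation at most $4U+4|a-a'|$ over the epoch.

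An interval of the path splits into two pieces lying within single epochs and one piece joining two endpoints of epochs. Hence $V_c\le C\var(\hat u)+C\sum_{\text{blocks}}h(U_c)$. Since $\sum_c\pi_cu_c(0)\le N\Lambda W$, the claim follows from~\eqref{eq:short}, \eqref{eq:long} and~\eqref{eq:anchors}.
\endprf

Next we bound the cost of using records in place of current values. Let $z$ and $\hat z$ have their values at the end of the run, and define
$$
I_c=\phi(y_c(z))+\phi(y_c(\hat z))-2\phi(y_c(0))-\sum_{\text{Move steps}}\phi'(\bar u_c)\,\eta\nu_c(x').
$$

\begin{lemma}\label{lem:lag}
On every ideal run, $I_c\le CV_c/W$ for each $c$.
\end{lemma}
\textit{Proof.}
Suppose that the record of $c$ changes $J$ times. Each change follows a movement of $u_c$ by more than $1/2$, so $J\le4V_c$.

For a record $\bar u$, let $B(y)=\phi(y)-\phi(\bar u)-\phi'(\bar u)(y-\bar u)\ge0$. Let $y$ be a value of $y_c$ on the path with $|y_+-\bar u|\le2$. Then $y\ge0$ or $\phi'(\bar u)=0$, so $B(y)=B(y_+)$. Also, $\bar u$ is itself a value of $u_c$ on the path. Therefore
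$$
B(y)\le\frac{(y_+-\bar u)^2}{2W}\le\beta,\qquad\text{where }\beta=\frac{\min(2,V_c)}W .
$$

We split $I_c$ by epochs. By convexity of $\phi$ at the midpoint, an epoch contributes at most the sum of the increments of $B(y_c)$ over its Move steps, each taken with the record used in that step. This sum telescopes while the record is constant. By Lemma~\ref{lem:monitor}, an epoch in which the record changes $J'$ times thus contributes at most $(J'+1)\beta$. We use this for the epochs with $J'\ge1$, counting a change at the closing midpoint, and for an unfinished last epoch.

Every other epoch contributes exactly twice the increment of $B(y_c)$ from its anchor to the next. These epochs form at most $J+1$ consecutive stretches, and each stretch telescopes to at most $2\beta$. Altogether $I_c\le C(J+1)\beta\le CV_c/W$.
\endprf

We turn to the energy inequality. The damping forces only push toward $v_k\le0$, so they cost little against a point that nearly satisfies these inequalities.

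\begin{lemma}\label{lem:energy}
For every fixed $x_*\in X$, the ideal run satisfies
$$
\E\Big[\cD+\sum_{\text{\rm Move steps}}\eta\pr{e}{x'-x_*}\Big]\le\Theta+9\tau_*\Lambda^{-2}H_0(x_*).
$$
\end{lemma}
\textit{Proof.}
We follow the nonnegative quantity $\mathcal L=D(x_*,x)+\Psi(z)+\Psi(\hat z)$, which is initially at most $\Theta$. Condition on the history up to a passed Test step. Write $z^+=z+\eta(x',1)$, $\Delta=x'-x$ and $\chi=\sum_\alpha w_\alpha\nu_c(x_*)_+$.

By~\eqref{eq:guard} and the Test step, $\pi\{y_c\ge-2\}\le4\Gamma N$, both at $z$ and at $\hat z$. By~\eqref{eq:good}, for each pair $(j,\ell)$ the walls on either set have weight at most $9$. So $\Omega\le18\Lambda^2$, and $\eta^2\Omega\le1/(32n)$.

\emph{The Move step.} Only walls with awake rows can be active on the segment from $\tilde z$ to $z^+$. In particular, $\tilde e$ has mean $e_\Psi=\sum_\alpha w_\alpha\psi'_\alpha(\tilde z)\nabla\nu_c$. Since $\psi$ is convex and $1$-smooth with $0\le\psi'\le1$,
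$$
\Psi(\tilde z)\le\Psi(z)+\eta\pr{e_\Psi}{x-x_*}+\eta\chi,\qquad
\Psi(z^+)\le\Psi(\tilde z)+\eta\pr{e_\Psi}{\Delta}+\tfrac12\eta^2\Omega\|\Delta\|^2 .
$$
Put $\xi=\tilde e-e_\Psi$. Add~\eqref{eq:prox} and use $-\eta\pr\xi\Delta\le\eta^2\|\xi\|_*^2+\|\Delta\|^2/4$. The change in $\mathcal L$ from $(x,z)$ to $(x',z^+)$ is at most
\begin{equation}\label{eq:move}
-\eta\pr e{x'-x_*}+\eta\chi-\eta\pr\xi{x-x_*}+\eta^2\|\xi\|_*^2-\tfrac18\|\Delta\|^2 .
\end{equation}
The third term has mean zero. Let $\rho(z)^2=\sum_\alpha w_\alpha(\psi'_\alpha(z)-\psi'_\alpha(\hat z))^2$. Then $\E\|\xi\|_*^2\le4\E\|\tilde e-\hat e\|_*^2\le4\Omega\rho(\tilde z)^2$, and $\rho(\tilde z)^2\le2\rho(z^+)^2+2\eta^2\Omega\|\Delta\|^2$. So the last two terms of~\eqref{eq:move} together have mean at most $\E\rho(z^+)^2/(4n)$.

\emph{The Project step.} Let $s=\min(\eta,\nu_c(x')_+)$. By~\eqref{eq:prox}, the divergence changes by at most
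$$
-s\big(\nu_c(x')-\nu_c(x_*)\big)+\tfrac12s^2\le-\tfrac12s\,\nu_c(x')_++\eta\,\nu_c(x_*)_+ .
$$
On averaging over $c$, the first term becomes minus the contribution of this step to $\cD$. By~\eqref{eq:total}, the second becomes at most $3\eta H_0(x_*)/\Gamma$.

\emph{The Update step.} A convex $1$-smooth function satisfies $\psi(a)\ge\psi(s)+\psi'(s)(a-s)+\frac12(\psi'(a)-\psi'(s))^2$. Using this for $a$ and for $b$ with $s=(a+b)/2$ gives
$$
\psi(a)+\psi(b)-2\psi\big(\tfrac{a+b}2\big)\ge\tfrac14\big(\psi'(a)-\psi'(b)\big)^2 .
$$
So ending the epoch lowers $\mathcal L$ by at least $\rho(z^+)^2/4$. This happens with conditional probability at least $1/n$, which cancels the term left over from the Move step. Resetting $z_j$ makes all walls of scale $j$ inactive, and lowers $\mathcal L$ by twice the contribution of the window to $\cD$.

We now sum over the iterations performed. The left side of the lemma is at most $\Theta+\tau_*(\E\chi+3H_0(x_*)/\Gamma)$. Conditioning on a good sample at most doubles the mean of $\chi$, so $\E\chi\le6\Lambda^2H_0(x_*)/\Gamma$ by~\eqref{eq:total}.
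\endprf

\begin{proposition}\label{prop:core}
Suppose that $x_*\in X$ satisfies
\begin{equation}\label{eq:hyp}
H_0(x_*)\le\Lambda\mu\qquad\text{and}\qquad\pr g{x-x_*}+H_\mu(x)\ge-\Lambda\mu\quad\text{for all }x\in X .
\end{equation}
Then the ideal run fails with probability at most $1/10$, it has $\E V\le\Lambda^CN$, and
\begin{equation}\label{eq:core}
\E\Big[\one_{\rm success}\Big(\pr g{\bar x-x_*}+H_\mu(\bar x)-6\sum_k\omega_kp_kv_k(x_*)\Big)\Big]\le\mu .
\end{equation}
\end{proposition}
\textit{Proof.}
For $z=(z',\tau)$, let $\cE(z)=\pr g{z'-\tau x_*}+\Phi(z)$. At the end of the run put
$$
Q=\frac{2\eta}N\sum_{\text{Move steps}}\ \sum_c\pi_c\phi'(\bar u_c)\nu_c(x_*),\qquad Z=\cE(z)+\cE(\hat z)-Q .
$$
At all times $z+\hat z$ is the sum of the vectors $\eta(x',1)$ so far. Hence
$$
\sum_{\text{Move steps}}\eta\pr e{x'-x_*}=Z-2\Phi(0)-\frac2N\sum_c\pi_cI_c .
$$
We have $\Phi(0)\le2\Lambda W$. Lemmas~\ref{lem:V} and~\ref{lem:lag} give
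$$
\frac2N\sum_c\pi_cI_c\le C\Lambda^2+\frac{C\Lambda^2\Gamma}{W}\,\cD\le C\Lambda^2+\frac\cD2 .
$$
Thus the damping pays for the outdated gradient. Since $\mu\tau_*=\Lambda^2W$, Lemma~\ref{lem:energy} yields
\begin{equation}\label{eq:Z}
\E[Z+\cD/2]\le\mu\tau_* .
\end{equation}

We next bound $Z$ from below. For $z$ on the path, the point $x=(z'+(\tau_*-\tau)x_*)/\tau_*$ lies in $X$ and satisfies $\tau_*v_k(x)\le r_k(z)+\tau_*v_k(x_*)_+$. By~\eqref{eq:Phi}, $\tau_*H_\mu(x)\le\Phi(z)/2+\tau_*H_0(x_*)$. So~\eqref{eq:hyp} gives $\cE(z)\ge\Phi(z)/2-2\Lambda\mu\tau_*$. Also $Q\le6\tau_*H_0(x_*)$ by~\eqref{eq:total}. Therefore
$$
Z\ge\Phi(z)/2-10\Lambda^3W,\qquad\text{and so}\qquad\E[\Phi(z)+\cD]\le22\Lambda^3W .
$$
The bound on $\E V$ now follows from Lemma~\ref{lem:V}.

If the run fails, then $\pi\{y_c\ge W/4\}>\Gamma N/4$ by~\eqref{eq:guard}. Since $\phi(W/4)\ge W/64$, this gives $\Phi(z)\ge\Lambda^4W/128$. So failure has probability at most $1/10$, and $Z\ge0$ when it occurs.

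If the run succeeds, then $z=\hat z=\frac{\tau_*}2(\bar x,1)$ and $Q=6\tau_*\sum_k\omega_kp_kv_k(x_*)$. By~\eqref{eq:Phi}, $Z$ is at least $\tau_*$ times the expression in parentheses in~\eqref{eq:core}. Now~\eqref{eq:Z} implies~\eqref{eq:core}.
\endprf

It remains to reduce~\eqref{eq:problem} to hinge problems that satisfy~\eqref{eq:hyp}. A crude model of each loss will suffice. By a tangent we mean a supporting affine function.

\begin{lemma}\label{lem:tangent}
Let $R:\R\to[0,\infty)$ be convex, with values and subgradients bounded by $B$ on $[-1,1]$, and let $0<\gamma\le B$. With $\bigO(\log^2(2B/\gamma))$ evaluations we can find at most $2\log_2(2B/\gamma)$ tangents $t_k$ of $R$ and powers of two $b_k\ge1$ such that
$$
R(s)\le2\gamma+4\sum_k\big(t_k(s)-b_k\gamma/4\big)_+\qquad(|s|\le1).
$$
Each $t_k$ touches $R$ at a point of $[-1,1]$ where $b_k\gamma\le R<2b_k\gamma$.
\end{lemma}
\textit{Proof.}
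Take a grid of spacing $\gamma/(4B)$ in $[-1,1]$. Split it by bisection into a left part, where the subgradient is nonpositive, and a right part, where it is positive. The function is monotone on each part.

For each part and each power of two $1\le b\le B/\gamma$, the grid points with $b\gamma\le R<2b\gamma$ form an interval. If it is nonempty, find by bisection its endpoint nearest the split, and take the tangent $t$ there. Then $t\ge b\gamma$ on the interval. If the grid point nearest to $s$ lies in this interval, then $t(s)-b\gamma/4\ge b\gamma/2$, while $R(s)\le2b\gamma+\gamma/4$. If it lies in no such interval, then $R(s)\le2\gamma$.
\endprf

\begin{theorem}\label{thm:main}
Under the standing assumptions, there is a randomized algorithm that, given $G$, $L$, $\epsilon>0$ and $0<\delta<1$, returns with probability at least $1-\delta$ a point $x$ of the unit ball with $F(x)\le\min_{\|u\|\le1}F(u)+\epsilon$. It takes
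$$
\Big(mn+n^{3/2}\big(G/\epsilon+\sqrt{L/\epsilon}\big)\Big)\cdot C\log^C\!\Big(3m\big(1+\tfrac{G+L}\epsilon\big)\Big)\log\frac2\delta
$$
operations at most.
\end{theorem}
\textit{Proof.}
\emph{Normalization.} Adding zero losses and rescaling by at most two, we may assume that $m$ is a power of two. We represent the $\ell_1$ ball as the image of the simplex in $\R^{2n}$. Shift $F$ so that $\min_ib[i]=0$, and drop the affine functions with $b[i]>2G$, which never attain the maximum. The maximum now lies in $[-G,G]$.

Let $X$ be the product of the domain with $[-1,1]$, and write its points as $(x,y)$. Fix a minimizer $x_*$ of $F$, and choose $y_*$ so that $Gy_*$ is the value of the maximum at $x_*$. If the maximum is absent, omit $y$.

Put $B=4G+2L+\epsilon$ and $q=\lceil C\log(2B/\epsilon)\rceil$, with $C$ large. Let
$$
\beta_s=B\Big(1-\frac1{48q}\Big)^s ,
$$
and let $S=\bigO(q^2)$ be the first integer with $\beta_S\le\epsilon/(480q)$. We perform stages $s=0,\dots,S-1$.

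For each $i$ we maintain an affine function $\underline f_i\le f_i$ which is a convex combination of tangents of $f_i$ at points of $[-1,1]$. Initially it is a tangent at $0$. Then $R_i=f_i-\underline f_i$ is nonnegative on $\R$, and its values and subgradients on $[-1,1]$ are bounded by $B$. Progress is measured by
$$
\gap=\frac1m\sum_iR_i(\pr{a_i}{x_*})\ge0,
$$
which the algorithm never computes.

\emph{One stage.} Let $\gamma=\beta_s/10$ and $\mu=\gamma/4$. Apply Lemma~\ref{lem:tangent} to each $R_i$, obtaining at most $q$ tangents. We form a hinge problem as follows.
\begin{itemize}
\item A tangent $t_k$ of $R_i$ gives the term $t_k(\pr{a_i}x)/b_k$, with weight $4b_k/m$.
\item Each function in the maximum gives the term $\pr{a'_i}x-b[i]-Gy$, with weight $1$.
\item The vector $g$ is the gradient of $\frac1m\sum_i\underline f_i(\pr{a_i}x)+Gy$.
\end{itemize}
Add zero terms of weight $1$ until $M\ge3m$. By construction,
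\begin{align}
\pr g{(x,y)-(x_*,y_*)}+H_\mu(x,y)&\ge F(x)-F(x_*)+\gap-3\gamma,\label{eq:model}\\
H_0(x_*,y_*)&\le4q\gap .\label{eq:near}
\end{align}

Let $G_s=2G+\sqrt{2L\gamma}+\gamma$. If $f_i$ is Lipschitz, then $|R_i'|\le2G$. If it is smooth, then $|R_i'|^2\le2LR_i$, since $R_i\ge0$ on $\R$. In both cases $t_k$ has slope at most $2b_kG_s$ in absolute value. So every term has values and gradient bounded by $6G_s$.

We divide $g$, $\mu$ and the terms by $6G_s$ and run DKJL. The inequalities~\eqref{eq:hyp} and~\eqref{eq:core} are invariant under this scaling. We use one admissible polylogarithmic $\Lambda\ge3200qS$ for all stages. By~\eqref{eq:N},
\begin{equation}\label{eq:Nstage}
N\le\Lambda^C\big(m+\sqrt n\,(G/\epsilon+\sqrt{L/\epsilon})\big).
\end{equation}
On failure we change nothing. On success we replace $\underline f_i$ by $\underline f_i+\frac1q\sum_kp_kt_k$, summed over the tangents of $R_i$. Each $\underline f_i+t_k$ is a tangent of $f_i$, so this is again a convex combination of tangents.

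\emph{Contraction.} Let $\gap_s$ be the gap before stage $s$, and suppose that $\gap_s\le20S\beta_s$. Then~\eqref{eq:model} and~\eqref{eq:near} imply~\eqref{eq:hyp}. The terms from the maximum are nonpositive at $(x_*,y_*)$, so on success
$$
\sum_k\omega_kp_kv_k(x_*,y_*)\le4q\,(\gap_s-\gap_{s+1}).
$$
Insert this and~\eqref{eq:model} into~\eqref{eq:core}. For the ideal run, conditionally on the earlier stages,
\begin{equation}\label{eq:contract}
\E\big[24q\gap_{s+1}+\one_{\rm success}\,(F(\bar x)-F(x_*))\big]\le\big(24q-\tfrac9{10}\big)\gap_s+\tfrac4{10}\beta_s .
\end{equation}

Let $\mathcal G_s$ be the event that $\gap_{s'}\le20S\beta_{s'}$ for all $s'\le s$. Since $\gap_0\le\beta_0$, induction on~\eqref{eq:contract} gives $\E[\one_{\mathcal G_s}\gap_{s+1}]\le\beta_{s+1}$. By Markov's inequality, $\mathcal G_{S-1}$ has probability at least $19/20$. In the last stage, \eqref{eq:contract} also gives
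$$
\E\big[\one_{\mathcal G_{S-1}}\one_{\rm success}\,(F(\bar x)-F(x_*))\big]\le24q\beta_S\le\epsilon/20 .
$$
So the last ideal run returns an $\epsilon$-optimal point with probability at least $1-\frac1{20}-\frac1{10}-\frac1{20}=\frac45$.

\emph{Cost.} Each stage has $\E[\one_{\mathcal G_s}V]\le\Lambda^CN$. Stop the algorithm if it exceeds a sufficiently large polylogarithmic multiple of $n$ times the right side of~\eqref{eq:Nstage}. By Lemma~\ref{lem:time} and Markov's inequality, passing to the actual runs with this cutoff lowers the probability of success by at most $\frac1{10}+Se^{-\Lambda/5}\le\frac15$. Finally, repeat the whole procedure $\lceil\log_2(2/\delta)\rceil$ times and return the point with the smallest value of $F$.
\endprf

Restarting on shrinking balls gives the corresponding bounds for regularized problems.

\begin{corollary}\label{cor:ridge}
Let $F(x)=\frac1m\sum_if_i(\pr{a_i}x)+\frac\lambda2\|x\|_2^2$ on $\R^n$, with $f_i$ convex, $\|a_i\|_2\le1$ and $\lambda>0$, and let $x_*$ be its minimizer. With high probability:
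\begin{enumerate}
\item if all $f_i$ are $L$-smooth, we can find $x$ with $\|x-x_*\|_2\le\epsilon\|x_*\|_2$ in $\tO\big(mn+n^{3/2}\sqrt{L/\lambda}\big)$ operations, where $\epsilon$ enters only through logarithms;
\item if all $f_i$ are $G$-Lipschitz, we can find $x$ with $F(x)\le F(x_*)+\epsilon$ in $\tO\big(mn+n^{3/2}G/\sqrt{\lambda\epsilon}\big)$ operations.
\end{enumerate}
\end{corollary}
\textit{Proof.}
Split each summand $\lambda x[j]^2/2$ into $\lceil m/n\rceil$ equal parts. Then $F$ is an average of at most $3m$ losses. The old constants grow by a factor of at most three, and the new losses are $3\lambda n$-smooth.

Given a ball of radius $r$ containing $x_*$, rescale it to the unit ball and apply Theorem~\ref{thm:main} with accuracy $\lambda r^2/8$. By strong convexity the output is within $r/2$ of $x_*$. The cost is
$$
\tO\Big(mn+n^{3/2}\big(G/(\lambda r)+\sqrt{L/\lambda}\big)\Big).
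$$
In the first case, start at the origin with $r=\|\nabla F(0)\|_2/\lambda$, which lies between $\|x_*\|_2$ and $(1+L/\lambda)\|x_*\|_2$. In the second, start with $r=G/\lambda$ and stop after the first round with $\lambda r^2/8\le\epsilon$. In both cases the number of rounds is logarithmic, and a union bound completes the proof.
\endprf

\section{Examples}\label{sec:ex}

We take Euclidean unit rows in these examples. The logistic loss is $\frac14$-smooth, so Corollary~\ref{cor:ridge} solves ridge-regularized logistic regression to high accuracy in $\tO(mn)$ operations whenever $\lambda\ge n/m^2$. The methods behind~\eqref{eq:old} guarantee this only for $\lambda\ge1/m$. Similarly, the average hinge loss or absolute deviation on the unit ball can be minimized in $\tO(mn)$ operations down to accuracy $\sqrt n/m$, compared with $1/\sqrt m$ from~\eqref{eq:old}.

We also return to the consistent systems of~\cite{EN11}. Suppose that $\|Ax\|_\infty\ge\varsigma\|x\|_2$ for all $x$. Projecting onto the farthest hyperplane halves the error in $\bigO(\varsigma^{-2})$ iterations, each of which needs the whole residual. Given $\varsigma$ and a bound $r$ on the error, apply Theorem~\ref{thm:main} to $\|Ax-b\|_\infty$ on the ball of radius $r$, with accuracy $\varsigma r/2$. This halves the bound in $\tO(mn+n^{3/2}/\varsigma)$ operations.

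These results are theoretical, and we have not run experiments. The powers of the logarithm in our proof are large, and we have not analyzed rounding errors. The first term of~\eqref{eq:new} is also $mn$ for sparse matrices, because the sketches are dense. We do not know whether it can be replaced by the number of nonzero entries.

\end{document}
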